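# Distributed Resource Allocation at the Speed of Averaging in Unbalanced Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that convex resource allocation over an unbalanced, time-varying network can be solved about as fast as the network can average. Let $T$ be the mixing time of the network, $D$ its flooding time, which can be far smaller, and $m$ the number of resources. We propose a randomized cut-and-track algorithm (CTA) that reaches accuracy $\epsilon$ in $O((T+Dm)\log(1/\epsilon))$ rounds. It needs no smoothness, no strong convexity and no stepsize. The mixing time is thus multiplied neither by a condition number nor by the dimension. The key idea is that convexity alone controls the error of gradient tracking: when the nodes' changes of demand are too large to be tracked, the changes that share a sign yield a cutting plane. Finally, we prove that the term $T\log(1/\epsilon)$ is necessary, already for $D=2$ and quadratic costs, for every anonymous algorithm that uses randomness only to approximate sums.

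## I. Introduction

In a distributed resource allocation problem (DRAP), $n$ nodes divide fixed amounts of $m$ resources so as to minimize the sum of their private costs, using only messages between neighbors. In applications such as economic dispatch, $n$ is large and $m$ is small.

Zhang, You and Cai [1] solve DRAPs over unbalanced directed networks by distributed dual gradient tracking (DDGT). For strongly convex costs without local constraints, they prove a linear rate under Lipschitz smoothness and a rate $O(1/k)$ without it. They observe nearly linear convergence in experiments that lack smoothness, and they note that the effect of the network on the rate is hard to describe. Since averaging is itself a DRAP, both points lead to one question: *how much slower than averaging must resource allocation be?*

### A. Literature review

Methods for unbalanced networks often use the surplus variable of Cai and Ishii [2], which records the demand not yet met [1], [3]. The known rates for general convex costs are sublinear [4], [5]. The recent works [6], [7] on directed networks also obtain sublinear rates.

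For the dual problem, which is to minimize a sum of convex functions, the optimal dimension-free bounds are products of a network factor and a problem factor. On time-varying networks with condition number $\chi$, they are $\chi\sqrt\kappa\log(1/\epsilon)$ for smooth problems with condition number $\kappa$ [8], and $\chi/\epsilon$ for nonsmooth problems [9]. In the corresponding hard networks, information itself needs about $\chi$ rounds to cross. These bounds therefore do not decide what is possible when information travels quickly but mass mixes slowly. An additive bound is known for smooth, strongly convex problems on fixed undirected graphs [10].

Cutting-plane methods need only $O(m\log(1/\epsilon))$ subgradients for any convex function [11], [12]. Computing each subgradient by an inner averaging loop costs $O(Tm\log^2(1/\epsilon))$ rounds in total, which is not a linear rate. The cutting-plane consensus method [13] has an asymptotic guarantee. The lifted methods of [14], [15] take a number of sequential steps that grows with $n$. Parallel queries can reduce the number of steps [16], but each step still needs a global sum.

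A separate line of work estimates sums by flooding minima of exponential random variables [18], [19]. This takes $D$ rounds, but relative error $\eta$ requires about $\eta^{-2}$ samples. Accordingly, the optimization method built on it in [20] has a cost polynomial in $1/\epsilon$.

### B. Our contributions

We keep the surplus recursion of DDGT and replace its price update by cuts computed from flooding estimates of *fixed* relative accuracy. This gives three results.

1. **A linear rate for all convex costs.** The CTA needs $O((T+Dm)\log(1/\epsilon))$ rounds (Theorems 1–3). The costs enter only inside the logarithm. For the dual gap, the coefficient of the mixing term can be brought arbitrarily close to that of plain averaging.
2. **A matching lower bound.** Even when $D=2$, a deterministic anonymous algorithm with unlimited messages and free approximate sums needs $\Omega(T\log(1/\epsilon))$ rounds (Theorem 5). The CTA, with its estimates viewed as an oracle, belongs to this class. It is optimal in the class when $T\ge Dm$.
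3. **An additive bound in the smooth case.** For smooth, strongly convex problems, $O((T+D\sqrt\kappa)\log(1/\epsilon))$ rounds suffice in any dimension (Theorem 4).

The main new ingredient is Lemma 2, which takes the place of Lipschitz smoothness in gradient tracking. Several other ideas are borrowed. Estimating only the change from a reference gradient is the principle of variance reduction [21]. Tsitsiklis and Luo [17] used monotonicity of derivatives to avoid repeated high-precision communication for two nodes in one dimension. The localization scheme is that of [12]. Our lower bound adapts a counting argument of Di Luna and Baldoni [22].

The results are theoretical. The message length is a large polynomial in $m$ (in $\kappa$ for Theorem 4), and we have not optimized constants. The lower bound does not cover arbitrary randomized protocols.

### C. Paper organization and notations

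Section II states the problem and Section III presents the CTA. Section IV gives the convergence results, Section V proves the lower bound, and Section VI concludes. The longer proofs are in the Appendix.

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for its unit ball, $\|\cdot\|_F$ for the Frobenius norm and $[y]_j$ for the $j$-th entry of $y$. Sums over $i$ run over all nodes unless stated otherwise.

## II. Problem Formulation

We study

$$
\min_{w_1,\dots,w_n}\ \sum_i F_i(w_i)\quad\text{subject to}\quad w_i\in\mathcal W_i,\quad \sum_i w_i=d:=\sum_i d_i. \tag{1}
$$

Here $\mathcal W_i\subseteq\mathbb R^m$ is nonempty, closed and convex, and $F_i:\mathcal W_i\to\mathbb R$ is convex and lower semicontinuous. Only node $i$ knows $F_i$, $\mathcal W_i$ and $d_i$. The optimal value is $F^\star$. We use one or the other of the following assumptions.

**Assumption 1 (Strong convexity).** Each $F_i$ is $\mu$-strongly convex. Problem (1) has a Lagrange multiplier $x^\star$, and the nodes know a number $R>0$ with $\|x^\star\|_\infty\le R$.

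**Assumption 2 (Convexity only).** Each $\mathcal W_i$ is compact and (1) is feasible.

Assumption 1 is the setting of [1], where Slater's condition provides the multiplier, together with a bound on that multiplier.

Communication proceeds in synchronous rounds. In round $k$, each node sends a message to its out-neighbors in a directed graph $\mathcal G_k$ that contains all self-loops. Nodes have private random numbers and need no identifiers. Node $j$ assigns nonnegative weights $b_{ij}(k)$ with sum one to its out-neighbors $i$, for example equal weights. The matrix $B_k=[b_{ij}(k)]$ is thus column-stochastic. No balance condition is imposed.

For a column-stochastic matrix $\Phi$, let

$$
\tau(\Phi)=\tfrac12\max_{j,l}\sum_i|\Phi_{ij}-\Phi_{il}|. \tag{2}
$$

This is the $\ell_1$ operator norm of $\Phi$ on zero-sum vectors, so it is submultiplicative. Let $T(\theta)$ be the least $t$ such that $\tau(B_{k+t-1}\cdots B_k)\le\theta$ for all $k$. The *mixing time* is $T=T(1/2)$, and $T(\theta)\le T\lceil\log_2(1/\theta)\rceil$.

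**Assumption 3 (Network).** The mixing time is finite. The nodes know a *flooding time* $D$: during any $D$ consecutive rounds, there is a time-respecting path from every node to every other node.

**Remark 1.** If $F_i(w)=\|w\|^2/2$ and $\mathcal W_i=\mathbb R^m$, then $w_i^\star=d/n$. Averaging is therefore a special case of (1). The benchmark for it is $T(\epsilon)$, the time push-sum [23] needs to shrink every zero-sum error by the factor $\epsilon$. The two time scales can be far apart. On a fixed strongly connected graph one can take $D=n-1$, whereas $T$ can be exponential in $n$ if the graph is unbalanced [24]. The networks of Section V have $D=2$ and arbitrarily large $T$.

## III. The Cut-and-Track Algorithm

### A. The dual problem of (1) and the surplus

For a price $x\in\mathbb R^m$, define

$$
f_i(x)=x^\top d_i-\min_{w\in\mathcal W_i}\{F_i(w)+x^\top w\}, \tag{3}
$$

and let $w_i(x)$ attain the minimum. Under either assumption on the costs, $f_i$ is finite and convex, and $d_i-w_i(x)\in\partial f_i(x)$. We state the algorithm for arbitrary convex functions $f_i:\mathbb R^m\to\mathbb R$ and the problem

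$$
f^\star=\min_{x\in X}f(x),\qquad f=\sum_i f_i,\qquad X=[-R,R]^m. \tag{4}
$$

In DDGT, node $i$ holds an allocation $w_i$ and a surplus $s_i$, with the update

$$
s_i\leftarrow\sum_j b_{ij}s_j-(w_i^{\rm new}-w_i). \tag{5}
$$

This keeps $\sum_i s_i=d-\sum_i w_i$ exact. For our purposes, the useful effect of mixing is that surpluses of opposite signs cancel. Once they have cancelled, a rough estimate of their positive and negative parts is a good estimate of their sum.

### B. Estimating sums by flooding

We recall the estimator of [18], [19]. Suppose node $i$ holds $a_i\ge0$, and let $a=\sum_i a_i$. Each node draws $N$ independent exponential variables of rate $a_i$, equal to $+\infty$ if $a_i=0$. For $D$ rounds, the nodes forward componentwise minima. All nodes then hold the same $N$ minima, and they take the reciprocal of the mean as the estimate $\hat a$.

**Lemma 1.** For $0<\eta\le1$, with probability at least $1-2e^{-N\eta^2/12}$,

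$$
|\hat a-a|\le\eta a. \tag{6}
$$

One *call* estimates at most $2m$ sums in parallel, with fresh random variables. In the $\ell$-th call we take $N=\lceil12\eta^{-2}\ln(8m\ell^2/\delta)\rceil$. That call fails with conditional probability at most $\delta/(2\ell^2)$. Hence all estimates ever made satisfy (6) with probability at least $1-\delta$.

### C. The CTA

The nodes keep identical copies of a polytope $K\subseteq X$, an accepted price $\bar x$, and a *level* $v>0$ that bounds the current error. Node $i$ also keeps a subgradient $g_i\in\partial f_i(\bar x)$ and a surplus $s_i$. Surpluses are measured in the norm

$$
\|y\|_K=\max_{x,x'\in K}y^\top(x-x'),
$$

which can only decrease when $K$ shrinks.

Let $c+Q\mathbb B$, with $Q$ symmetric positive definite, be the ellipsoid of largest volume in $K$. It is the unique solution of a convex program, which each node solves locally. John's theorem [25] gives $K\subseteq c+mQ\mathbb B$, and hence

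$$
2\|Qy\|\le\|y\|_K\le2m\|Qy\|. \tag{7}
$$

To *cut with* a vector $\hat y\neq0$ means to set

$$
K\leftarrow K\cap\{x:\hat y^\top Q^{-1}(x-c)\le\|\hat y\|/4\}. \tag{8}
$$

The algorithm has one free parameter $\Gamma\ge2$, with default value $2m$. All estimates use the accuracy

$$
\eta=\frac1{1200\,m^{5/2}\,\Gamma}. \tag{9}
$$

---

**Algorithm 1: The CTA at node $i$**

**Initialization.** Set $K=X$ and $\bar x=0$. Choose $g_i\in\partial f_i(0)$ and set $s_i=g_i$. Set $v=v_0$, a common positive upper bound on $\sum_i\|g_i\|_X$.

**Repeat:**

1. Find the largest ellipsoid $c+Q\mathbb B$ in $K$. Choose $g_i'\in\partial f_i(c)$, and set $z_i=s_i+g_i'-g_i$ and $\zeta_i=Qz_i$.
2. Estimate the $2m$ sums $p_j^\pm=\sum_i\max\{\pm[\zeta_i]_j,0\}$. Let $\hat p$ be the largest estimate, and define $\hat y$ by $[\hat y]_j=\hat p_j^+-\hat p_j^-$.
3. Take exactly one of the following actions.
   - **(a) Partial cut.** If $\hat p>16v$, take the first index $j$ and sign $\pm$ that attain $\hat p$, and let $S=\{i:\pm[\zeta_i]_j>0\}$. Recompute $\hat y$ by a second call in which the nodes outside $S$ contribute zero. Cut with the new $\hat y$.
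   - **(b) Full cut.** If $\hat p\le16v$ and $\|\hat y\|>v/(4m\Gamma)$, cut with $\hat y$.
   - **(c) Acceptance.** Otherwise set $\bar x\leftarrow c$, $g_i\leftarrow g_i'$, $s_i\leftarrow z_i$ and $v\leftarrow v/\Gamma$. Then mix, by setting $s_i\leftarrow\sum_j b_{ij}(k)s_j$ in every round. Meanwhile, in each block of $D$ rounds, estimate the value that $\sum_i\|s_i\|_K$ had at the start of the block. Stop mixing after the first block whose estimate is at most $0.9v$.

**Output at any time:** $\bar x$, $v$ and, for a DRAP, $w_i=d_i-g_i\in\mathcal W_i$.

---

All nodes obtain the same estimates, so they always take the same action. One extra call supplies $v_0$ if no bound is known. Algorithm 1 does not use $n$, $T$ or $\mu$.

Action (b) is the usual cut, and action (c) is the recursion (5). The difficult case is a trial price $c$ at which the vectors $z_i$ are very large and nearly cancel. The estimate of their sum is then useless, and mixing them could take many multiples of $T$. Action (a) makes progress in this case without any mixing.

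## IV. Convergence Analysis

We first treat problem (4) for arbitrary convex functions and then return to DRAPs.

### A. Convergence of the CTA without smoothness

Let $g=\sum_i g_i$ and $\rho=v/(32m\Gamma)$. We will show that the following invariants hold at the start of every iteration:

- **(I1)** $\sum_i s_i=g$.
- **(I2)** $\sum_i\|s_i\|_K\le v$.
- **(I3)** $g^\top(\bar x-x)\le v$ for all $x\in K$.
- **(I4)** $K$ contains every $x\in X$ with $f(x)\le f^\star+\rho$.

The next lemma says that *every* partial sum of the $z_i$ is almost as good for cutting as a subgradient of $f$.

**Lemma 2 (Partial sums).** Suppose (I2) and (I3) hold. Then for every set $S$ of nodes and every $x\in K$,

$$
\Big(\sum_{i\in S}z_i\Big)^{\!\top}(x-c)\le f(x)-f^\star+2v. \tag{10}
$$

*Proof.* The function $h_i(x)=f_i(x)-f_i(\bar x)-g_i^\top(x-\bar x)$ is convex and nonnegative, and $g_i'-g_i\in\partial h_i(c)$. Hence

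$$
(g_i'-g_i)^\top(x-c)\le h_i(x)-h_i(c)\le h_i(x).
$$

Sum over $S$, and add the nonnegative terms $h_i(x)$ for $i\notin S$. By (I3) and $f(\bar x)\ge f^\star$,

$$
\sum_{i\in S}(g_i'-g_i)^\top(x-c)\le f(x)-f(\bar x)+g^\top(\bar x-x)\le f(x)-f^\star+v.
$$

Since $x,c\in K$, (I2) gives $\sum_{i\in S}s_i^\top(x-c)\le v$. Adding the last two inequalities proves (10). ∎

**Theorem 1 (Linear convergence for arbitrary convex functions).** Suppose Assumption 3 holds and each $f_i:\mathbb R^m\to\mathbb R$ is convex. Let $\Delta=\max\{v_0,\max_Xf-f^\star\}$. Whenever all estimates satisfy (6), and hence with probability at least $1-\delta$, the following statements hold.

1. At all times, $f(\bar x)-f^\star\le g^\top(\bar x-x^\star)\le v$ for every minimizer $x^\star$ of (4).
2. For every $\epsilon\in(0,\Delta]$, the level satisfies $v\le\epsilon$ after at most

$$
T\Big(\frac1{2^{10}m^2\Gamma}\Big)\log_\Gamma\frac\Delta\epsilon\;+\;65\,Dm\ln\frac{32m\Gamma\Delta}{\epsilon} \tag{11}
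$$

rounds. Until then, at most $1+30m\ln(32m\Gamma\Delta/\epsilon)$ distinct trial prices are used.

A message in round $k$ consists of $O(m^6\Gamma^2\ln(2mk/\delta))$ numbers.

The proof is given in Appendix B. We record two consequences of (11).

First, let $\Gamma=2m$. Since $\lceil\log_2(2^{11}m^3)\rceil\le12\log_2(2m)$, the bound (11) is at most $(12T+46Dm)\log_2(64m^2\Delta/\epsilon)$. The level after $k$ rounds therefore satisfies

$$
v\le64m^2\Delta\cdot2^{-k/(12T+46Dm)}. \tag{12}
$$

Second, let $\Gamma=(2^{11}m^2)^{1/\gamma}$ with $\gamma\in(0,1]$. Then the first term of (11) is at most $(1+\gamma)T\log_2(\Delta/\epsilon)$. For a fixed matrix $B$ whose second largest eigenvalue modulus is $\lambda\in(0,1)$, Gelfand's formula gives $T(\theta)\sim\ln\theta/\ln\lambda$ as $\theta\to0$. The coefficient of $\ln(\Delta/\epsilon)$ in the first term thus tends to $1/\ln(1/\lambda)$ as $\Gamma\to\infty$. This is the coefficient of push-sum itself.

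**Remark 2 (Short messages).** The $N$ samples of a call can be sent in $N$ successive floods. Messages then have $O(m)$ entries, as in DDGT. This replaces $D$ by $ND$ in (11), where $N$ is the largest sample size used, and leaves the first term unchanged.

**Remark 3 (Other summation protocols).** Mixing serves only to restore (I2). Suppose the network can deliver an exact sum to one node in $T_\Sigma$ rounds. That node can take $\sum_i z_i$ as its surplus while the others take zero, which restores (I2) by Step 3 of the proof. The first term of (11) becomes $T_\Sigma\log_\Gamma(\Delta/\epsilon)$. In particular, a constant number of exact sums suffices for $\epsilon=\Delta/m^{O(1)}$. With node identifiers, flooding the surpluses one at a time gives $T_\Sigma\le(n+1)D$, even if $T$ is exponential.

The bound does not depend on transmitting real numbers exactly. The following result is proved in Appendix D.

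**Proposition 1 (Quantized messages).** Suppose the weights are equal, and the nodes know the target $\epsilon$ and upper bounds on $n$, $T$ and

$$
G_X=\sum_i\sup\{\|y\|_X:y\in\partial f_i(x),\ x\in X\}.
$$

Denote these bounds by the same letters. Up to level $\epsilon$, the conclusions of Theorem 1 can be achieved with probability at least $1-3\delta$ when each number sent in round $k$ has

$$
O\big(\log(nTm\Gamma)+\log\log(4k(1+G_X/\epsilon)/\delta)\big)\ \text{bits}.
$$

### B. Convergence rate for strongly convex costs

If $F_i$ is $\mu$-strongly convex, then $F_i(w)+x^\top w$ exceeds its minimum over $\mathcal W_i$ by at least $\frac\mu2\|w-w_i(x)\|^2$. Adding this inequality for two prices gives

$$
\mu\|w_i(x)-w_i(x')\|^2\le(x-x')^\top\big(w_i(x')-w_i(x)\big). \tag{13}
$$

**Theorem 2 (Linear convergence of the allocations).** Suppose Assumptions 1 and 3 hold, and let $\Gamma=2m$. With probability at least $1-\delta$, the allocations after $k$ rounds satisfy, for all $k$,

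$$
\sum_i\|w_i-w_i^\star\|^2\le\frac{64m^2\Delta}{\mu}\,2^{-k/(12T+46Dm)}.
$$

*Proof.* The multiplier $x^\star$ minimizes (4), and $w_i^\star=w_i(x^\star)$. Also $w_i=w_i(\bar x)$ and $\sum_i(w_i^\star-w_i)=d-\sum_i w_i=g$. Summing (13) and using Theorem 1 gives

$$
\mu\sum_i\|w_i-w_i^\star\|^2\le g^\top(\bar x-x^\star)\le v.
$$

Now apply (12). ∎

Theorem 2 allows nondifferentiable costs and arbitrary closed convex local constraints. It covers the quartic and box-constrained test problems of [1], with an exponent that does not depend on their coefficients.

### C. Convergence rate without strong convexity

Since $\mu$ and $R$ affect the number of rounds only through a logarithm, both strong convexity and Slater's condition can be removed. Define

$$
G=\sum_i\max_{w\in\mathcal W_i}\|w-d_i\|,\qquad \Lambda=F^\star-\sum_i\min_{\mathcal W_i}F_i.
$$

**Theorem 3 (General convex costs).** Suppose Assumptions 2 and 3 hold, and the nodes know $M\ge\max\{m,n,G,\Lambda\}$. For every $\epsilon\in(0,1]$, with probability at least $1-\delta$, they find $w_i\in\mathcal W_i$ such that

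$$
\sum_iF_i(w_i)\le F^\star+\epsilon,\qquad\Big\|\sum_iw_i-d\Big\|_1\le\epsilon
$$

in $O((T+Dm)\log(2M/\epsilon))$ rounds.

*Proof.* Let $\sigma=\epsilon/M^2$ and $R=2M/\epsilon$. Run the CTA with $\Gamma=2m$ on the costs $F_i^\sigma(w)=F_i(w)+\frac\sigma2\|w-d_i\|^2$ until $v\le\epsilon^5/(256M^6)$. The local dual gradients have total norm at most $G$, so we may take $v_0=\Delta=2RM^2$. The number of rounds follows from (12).

Let $x^\circ$ minimize the differentiable dual function $f$ over $X$, and let $g^\circ=\nabla f(x^\circ)$. Optimality over the box gives

$$
(g^\circ)^\top(\bar x-x^\circ)\ge0,\qquad (g^\circ)^\top x^\circ+R\|g^\circ\|_1=0.
$$

By (13) and Theorem 1,

$$
\sigma\sum_i\|w_i-w_i(x^\circ)\|^2\le(g-g^\circ)^\top(\bar x-x^\circ)\le v.
$$

Therefore $\|g-g^\circ\|_1\le\sqrt{mnv/\sigma}\le\epsilon^2/(16M)$.

By (3), $\sum_iF_i^\sigma(w_i)=-f(\bar x)+g^\top\bar x$. Weak duality gives $-f(\bar x)\le F^\star+\sigma G^2/2$, and Theorem 1 gives $g^\top\bar x\le g^\top x^\circ+v$. Hence

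$$
\begin{aligned}
\sum_iF_i(w_i)+R\|g\|_1&\le F^\star+\frac\epsilon2+v+g^\top x^\circ+R\|g\|_1\\
&\le F^\star+\frac\epsilon2+v+2R\|g-g^\circ\|_1\le F^\star+\epsilon .
\end{aligned}
$$

This proves the bound on the cost. Since $\sum_iF_i(w_i)\ge F^\star-\Lambda$, it also gives $\|g\|_1\le(\Lambda+\epsilon)/R\le\epsilon$. ∎

### D. Smooth costs in high dimension

Under smoothness, the cuts can be replaced by accelerated gradient steps. The proof is in Appendix C.

**Theorem 4 (Smooth case).** Suppose Assumption 3 holds, each $f_i$ is convex with an $L_i$-Lipschitz gradient, and $f$ is $\nu$-strongly convex on $\mathbb R^m$. Suppose the nodes know $\nu$, $L\ge\sum_iL_i$ and $v_0\ge\sum_i\|\nabla f_i(0)\|$, and let $\kappa=L/\nu$. For $0<\epsilon\le v_0$, with probability at least $1-\delta$, they agree on a point $\bar x$ with $\|\nabla f(\bar x)\|\le\epsilon$ in

$$
O\big((T+D\sqrt\kappa)\log(2\kappa v_0/\epsilon)\big)
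$$

rounds. A message in round $k$ has $O(m\kappa^5\ln(2mk/\delta))$ entries.

For an unconstrained DRAP with $\mu$-strongly convex costs and $L_F$-Lipschitz gradients, one may take $L=n/\mu$ and $\nu=n/L_F$. Then $\kappa=L_F/\mu$.

## V. A Matching Lower Bound

One might hope that fast flooding removes the mixing time altogether. This section shows that it does not, for a broad class of algorithms.

An *anonymous algorithm with $\eta$-accurate sums* runs the same deterministic program at every node. The program may depend on $n$ and on bounds for $D$ and $T$. It operates as follows.

- In each round, a node broadcasts a message of any length, determined by its state and its out-degree. It updates its state from its out-degree and the multiset of messages received.
- Between rounds, at no cost, the nodes may repeatedly submit nonnegative numbers determined by their states. Each time, they all receive an estimate of the sum that satisfies (6).

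The algorithm must work for all such estimates. With equal weights, the class contains push-sum, DDGT and max-consensus. It also contains the CTA, with the flooding estimator in the role of the oracle.

**Theorem 5 (The mixing term is necessary).** Let $H\ge2$ and $r\ge1$ be integers, and let $\eta\in(0,1]$. There are two instances of (1) with $m=1$, $F_i(w)=w^2/2$, $\mathcal W_i=\mathbb R$ and $d_i\in\{0,1\}$, on equal-weight networks with $D=2$ and $T\le2(H+1)$, that have the following property. For every anonymous algorithm with $\eta$-accurate sums, there are admissible estimates under which its output after $r$ rounds satisfies

$$
\Big(\frac1n\sum_i|w_i-w_i^\star|^2\Big)^{1/2}\ge\frac\eta{13}\,e^{-2r/(H-1)}
$$

on at least one of the two instances.

*Proof.* **The networks.** There are $H$ hubs, each with demand $0$. The other nodes form groups of size $H$. Each group has a label $(b,j_1,\dots,j_r)$, where $b\in\{0,1\}$ is the demand of its members and $j_t\in\{1,H\}$. Put $j_t=1$ for $t>r$. In round $t$, the links are as follows.

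- Every hub sends to every node.
- If $j_t=1$, the $a$-th member of the group sends to hub $a$ and to all $H$ members of its group.
- If $j_t=H$, each member sends to all hubs and to itself.

Every group member has out-degree $H+1$, and every hub receives exactly $j_t$ messages from the group. Clearly $D=2$.

Every entry of a product of two consecutive weight matrices is at least $1/((H+1)n)$. Indeed, a group member first sends at least $1/(H+1)$ of its mass to hubs, which then spread it uniformly. A hub first spreads its mass uniformly, and every row of the next matrix sums to at least $1/(H+1)$. Thus the product has $\tau\le1-1/(H+1)$, and $T\le2(H+1)$.

**The populations.** Let $\omega(1)=H$ and $\omega(H)=-1$, and put $\psi(j)=\prod_{t=1}^r\omega(j_t)$ for $j=(j_1,\dots,j_r)$. Summing over $u\in\{1,H\}$,

$$
\sum_u u\,\omega(u)=0,\qquad\sum_u\omega(u)=H-1,\qquad\sum_u|\omega(u)|=H+1. \tag{14}
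$$

Let $E=\lceil1/\eta\rceil+1\le3/\eta$. In the two instances, indexed by $\pm$, the number of groups with label $(b,j)$ is

$$
E|\psi(j)|\pm(-1)^b\psi(j).
$$

Both instances have $n=H+2EH(H+1)^r$ nodes. Their total demands differ by $2H(H-1)^r$. Their optimal allocations therefore differ by

$$
\xi=\frac{2H(H-1)^r}{n}\ge\frac{2\eta}9\Big(\frac{H-1}{H+1}\Big)^r\ge\frac{2\eta}9e^{-2r/(H-1)}.
$$

**Indistinguishability.** We choose the estimates so that, after each round $t\le r$, two properties hold. All hubs have one state, the same in both instances. The state of a group member is a function of $(b,j_1,\dots,j_t)$, the same function in both instances. These properties hold initially.

Consider a request for a sum. Answer it with the value $a^0$ that the sum would have with $E|\psi(j)|$ groups of each label. The summands are nonnegative, so the true sums $a^\pm$ satisfy $|a^\pm-a^0|\le a^0/E$. Hence $|a^\pm-a^0|\le a^\pm/(E-1)\le\eta a^\pm$, and the same answer is admissible in both instances.

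Now consider round $t$. The number of messages that a hub receives from groups with a given prefix $(b,j_1,\dots,j_{t-1})$ is

$$
\sum_{j_t,\dots,j_r}j_t\big(E|\psi(j)|\pm(-1)^b\psi(j)\big).
$$

By the first identity in (14), this number does not depend on the sign. A group member receives $H$ hub messages, together with either $H$ copies or one copy of its own message, according to $j_t$. Both properties are preserved.

**The error.** At least $n/2$ nodes of one instance can be paired with nodes of the other, matching hubs with hubs and group members by label. Paired nodes give the same output, so their two squared errors sum to at least $\xi^2/2$. In one instance, the total squared error is therefore at least $n\xi^2/8$. Since $2/(9\sqrt8)>1/13$, the theorem follows. ∎

Thus root mean square error $\epsilon$ requires at least $\frac{H-1}2\ln\frac\eta{13\epsilon}$ rounds in the worst case. For fixed $\eta$, this is $\Omega(T\log(1/\epsilon))$ as $\epsilon\to0$. On the same instances, Theorem 2 applies with $\mu=R=1$ and $\Delta=2n$, and gives $O(T\log(1/\epsilon))$ rounds with no dependence on $n$.

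The instances embed in any dimension by adding resources with zero demand. Hence, when $D\ge2$ and $T\ge Dm$, the best convergence exponent in this class has order $1/T$. This order is the same for nonsmooth, constrained DRAPs under Assumption 1 as for averaging.

## VI. Conclusion

We have shown that convex DRAPs over unbalanced, time-varying networks can be solved in $O((T+Dm)\log(1/\epsilon))$ rounds. Flooding handles the search for the price. Mixing is used only to cancel surpluses, and its total cost is comparable to that of one averaging computation. That cost is unavoidable for anonymous algorithms with approximate sums. It remains open whether the lower bound extends to all randomized protocols with bounded messages. Other open questions are how far the message length can be reduced and how to dispense with a known flooding time.

## Appendix

### A. Preliminary results

Let $\varphi(t)=t-1-\ln t$ for $t>0$. Integrating $\varphi'(t)=(t-1)/t$ gives

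$$
\varphi(t)\ge\frac{(t-1)^2}{2\max\{t,1\}}. \tag{15}
$$

*Proof of Lemma 1.* The case $a=0$ is trivial. Otherwise the $N$ minima are independent exponential variables of rate $a$. Let $\bar Y$ be their mean. By Chernoff's bound and (15),

$$
\Pr\big(|a\bar Y-1|>\eta/2\big)\le e^{-N\varphi(1+\eta/2)}+e^{-N\varphi(1-\eta/2)}\le2e^{-N\eta^2/12}.
$$

Outside this event, $\hat a/a=1/(a\bar Y)\in[1-\eta,1+\eta]$. ∎

**Lemma 3 (Cancellation).** Let $\Phi$ be column-stochastic and let $s_i'=\sum_j\Phi_{ij}s_j$. In any norm,

$$
\sum_i\|s_i'\|\le\sum_i\|s_i\|,\qquad\sum_i\|s_i'\|\le\Big\|\sum_is_i\Big\|+2\tau(\Phi)\sum_i\|s_i\|.
$$

*Proof.* The first bound is the triangle inequality. For the second, write $s_i'=\Phi_{i1}\sum_js_j+\sum_j(\Phi_{ij}-\Phi_{i1})s_j$, take norms, and sum over $i$. ∎

The next lemma is a version of the volume inequality of [12] for cuts that miss the center.

**Lemma 4 (Volume reduction).** The cut (8) multiplies the volume of the largest ellipsoid in $K$ by at most $e^{-1/30}$.

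*Proof.* Change coordinates so that the largest ellipsoid is $\mathbb B$ and the cut is $y^\top x\le1/4$ with $\|y\|=1$. By John's theorem [25], there are unit vectors $a_l$ and weights $\lambda_l>0$ such that $a_l^\top x\le1$ on $K$ and

$$
\sum_l\lambda_la_l=0,\qquad\sum_l\lambda_la_la_l^\top=I.
$$

In particular, $\sum_l\lambda_l=m$. Suppose the cut body contains an ellipsoid $z+U\mathbb B$, with $U$ symmetric positive definite and $\ln\det U\ge-1/30$. Then

$$
a_l^\top Ua_l\le\|Ua_l\|\le1-a_l^\top z. \tag{16}
$$

Summing (16) with the weights $\lambda_l$ gives $\operatorname{tr}U\le m$. The eigenvalues $t_j$ of $U$ thus satisfy $\sum_j\varphi(t_j)\le1/30$. Since $\varphi(4/3)>1/30$, all of them are below $4/3$. By (15), $\|U-I\|_F^2\le8/90$, so $\|U-I\|_F\le0.3$. The cut gives $y^\top z+\|Uy\|\le1/4$, and hence $\|z\|\ge0.45$.

Let $u=z/\|z\|$, and sum (16) with the nonnegative weights $\lambda_l(1+a_l^\top u)$. The right side becomes $m-\|z\|$. The left side becomes

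$$
\operatorname{tr}U+\sum_l\lambda_l(a_l^\top u)\,a_l^\top(U-I)a_l\ge\operatorname{tr}U-\|U-I\|_F.
$$

Here we used the Cauchy–Schwarz inequality, together with $\sum_l\lambda_l(a_l^\top u)^2=1$ and $\sum_l\lambda_l\|(U-I)a_l\|^2=\|U-I\|_F^2$. Therefore

$$
\ln\det U\le\operatorname{tr}U-m\le0.3-0.45<-1/30,
$$

a contradiction. ∎

### B. Proof of Theorem 1

We use only the following weaker form of (6), where $v$ is the level at the time of the call:

$$
|\hat a-a|\le\eta(a+v). \tag{17}
$$

The invariants hold initially, since $K=X$, $\bar x\in X$ and $\|g\|_X\le\sum_i\|s_i\|_X\le v_0$. Assume that they hold at the start of an iteration.

**Step 1: Bound the estimation error**

Let $p$ be the largest of the true sums $p_j^\pm$ in line 2, and let $P=\max\{\hat p,16v\}$. By (17), $p\le\hat p+\eta(p+v)$, so

$$
p+v\le\frac{\hat p+v}{1-\eta}\le1.1P. \tag{18}
$$

Let $y=\sum_{i\in S}\zeta_i$ in action (a), and $y=\sum_i\zeta_i$ otherwise. Each entry of $\hat y$ is the difference of two estimates, each of a sum that is at most $p$. By (9), (17) and (18),

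$$
\|\hat y-y\|\le\mathcal E:=2\eta\sqrt m\,(p+v)\le\frac P{512m^2\Gamma}. \tag{19}
$$

**Step 2: Show that cuts preserve the invariants**

A cut only shrinks $K$, so it preserves (I1)–(I3). For (I4), take $x\in X$ with $f(x)\le f^\star+\rho$. Then $x\in K$, and $u=Q^{-1}(x-c)$ satisfies $\|u\|\le m$. Note that $\zeta_i^\top u=z_i^\top(x-c)$.

In action (a), $P=\hat p>16v$. By the definition of $S$, the selected entry of $y$ has absolute value $p_j^\pm\ge\hat p-\mathcal E$. Hence $\|\hat y\|\ge\hat p-2\mathcal E\ge0.99\hat p$. Lemma 2 and (19) give

$$
\hat y^\top u\le y^\top u+m\mathcal E\le\rho+2v+\frac{\hat p}{1024}\le\Big(\frac3{16}+\frac1{1024}\Big)\hat p<\frac{\|\hat y\|}4.
$$

In action (b), $P=16v$, so $\mathcal E\le\rho/m$. Also $\|\hat y\|>8\rho$. By (I1), $\sum_iz_i=\sum_ig_i'\in\partial f(c)$. Therefore

$$
\hat y^\top u\le f(x)-f(c)+m\mathcal E\le2\rho<\frac{\|\hat y\|}4.
$$

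In both cases $x$ survives the cut.

**Step 3: Show that acceptance restores the invariants**

In action (c), $P=16v$, $\mathcal E\le\rho$ and $\|\hat y\|\le8\rho$. Let $v'=v/\Gamma$. By (7) and (18),

$$
\Big\|\sum_iz_i\Big\|_K\le18m\rho=\frac9{16}v',\qquad\sum_i\|z_i\|_K\le2m\sum_i\|\zeta_i\|_1\le4m^2p\le71m^2\Gamma v'. \tag{20}
$$

The new total subgradient is $\sum_iz_i$, and the new accepted price $c$ lies in $K$. The first bound in (20) thus gives (I3) at level $v'$, already at the moment of acceptance. Invariant (I4) persists because $\rho$ decreases. Invariant (I1) persists because mixing preserves sums.

Put $T'=T(2^{-10}m^{-2}\Gamma^{-1})$. By Lemma 3 and (20), after $T'$ or more mixing rounds,

$$
\sum_i\|s_i\|_K\le\Big(\frac9{16}+\frac{142}{1024}\Big)v'\le0.75v'. \tag{21}
$$

By (17), a sum of at most $0.8v'$ has an estimate of at most $0.9v'$. Mixing therefore ends within $T'+2D$ rounds.

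Conversely, an estimate of at most $0.9v'$ implies that the sum was at most $0.91v'$ at the start of that block. By Lemma 3, it has not increased since. This restores (I2).

Invariants (I3) and (I4) hold at all times, and (I4) gives $x^\star\in K$. Statement 1 follows.

**Step 4: Count the rounds**

Assume $v_0>\epsilon$, since otherwise there is nothing to prove. Let $\alpha=\epsilon/(32m\Gamma\Delta)$. By convexity, $f\le f^\star+\alpha\Delta$ on the set $x^\star+\alpha(X-x^\star)$. While $v>\epsilon$, (I4) shows that $K$ contains this set. The volume of the largest ellipsoid in $K$ is then at least $\alpha^m$ times its initial value. By Lemma 4, there are at most $30m\ln(1/\alpha)$ cuts before $v\le\epsilon$. Each takes at most $2D$ rounds, and the trial price changes only after a cut.

The level first reaches $\epsilon$ or less at acceptance number $J=\lceil\log_\Gamma(v_0/\epsilon)\rceil$. Each acceptance follows one call. Only the first $J-1<\log_\Gamma(\Delta/\epsilon)$ mixing stages must be completed. The total number of rounds is thus at most

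$$
60Dm\ln(1/\alpha)+D+(T'+3D)\log_\Gamma(\Delta/\epsilon).
$$

Since $1+3\log_\Gamma(\Delta/\epsilon)\le5\ln(1/\alpha)$, this is at most (11).

Finally, a message carries at most $2mN$ minima and one surplus vector, and the index of a call in round $k$ is at most $k$. The bound on the message length follows from (9). ∎

### C. Proof of Theorem 4

The nodes maintain $\bar x$, $v$ and surpluses such that

$$
\sum_is_i=\nabla f(\bar x),\qquad\sum_i\|s_i\|\le v.
$$

They start from $\bar x=0$, $s_i=\nabla f_i(0)$ and $v=v_0$. We describe a stage that divides $v$ by $2\kappa$.

Let $\beta=\kappa^{-1/2}$ and $\eta=1/(96\kappa^{5/2})$. Put $z_i(y)=s_i+\nabla f_i(y)-\nabla f_i(\bar x)$, so that $\sum_iz_i(y)=\nabla f(y)$. From $x_0=u_0=\bar x$, run Nesterov's method

$$
y_t=\frac{x_t+\beta u_t}{1+\beta},\qquad x_{t+1}=y_t-\frac{\hat g_t}L,\qquad u_{t+1}=(1-\beta)u_t+\beta y_t-\frac\beta\nu\hat g_t.
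$$

Here $\hat g_t$ is obtained from one call on the positive and negative parts of the $z_i(y_t)$. By (6), its error $e_t$ satisfies

$$
\|e_t\|\le\eta\sum_i\|z_i(y_t)\|\le\eta\,(v+L\|y_t-\bar x\|).
$$

Let $x^\star$ minimize $f$ on $\mathbb R^m$, and define

$$
V_t=f(x_t)-f(x^\star)+\tfrac\nu2\|u_t-x^\star\|^2,\qquad A_t=\sqrt{\nu V_t}/v.
$$

With the exact gradient, one step from any pair $(x_t,u_t)$ multiplies $V_t$ by at most $1-\beta$ [26]. The function $\sqrt{f-f(x^\star)}$ is $\sqrt{L/2}$-Lipschitz, because $\|\nabla f\|^2\le2L(f-f(x^\star))$. The error therefore changes $\sqrt{V_{t+1}}$ by at most $\|e_t\|/\sqrt L$, and

$$
A_{t+1}\le(1-\beta/2)A_t+\beta\|e_t\|/v.
$$

Strong convexity gives $\|\bar x-x^\star\|\le v/\nu$ and $A_0\le1$. If $A_t\le1$, then $x_t$, $u_t$ and $y_t$ lie within $(1+\sqrt2)v/\nu$ of $\bar x$. At these points $\sum_i\|z_i\|\le4\kappa v$, and so $\|e_t\|\le4\eta\kappa v$. By induction, $A_t\le1$ and $A_t\le(1-\beta/2)^t+8\eta\kappa$ for all $t$.

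Take $t=\lceil2\sqrt\kappa\ln(12\kappa^{3/2})\rceil$ and $v'=v/(2\kappa)$. Then $A_t\le1/(6\kappa^{3/2})$, and

$$
\|\nabla f(x_t)\|\le\sqrt{2\kappa}\,A_tv\le v'/2,\qquad\sum_i\|z_i(x_t)\|\le8\kappa^2v'.
$$

Accept $x_t$ and mix as in action (c), using the Euclidean norm. By Lemma 3, $\sum_i\|s_i\|\le0.7v'$ after $T(1/(80\kappa^2))$ rounds. The stage thus takes $O((T+D\sqrt\kappa)\log(2\kappa))$ rounds, and $\lceil\log_{2\kappa}(v_0/\epsilon)\rceil$ stages suffice. ∎

### D. Proof of Proposition 1

**Surpluses.** During mixing, node $j$ rounds each entry of $Qs_j/v$ to the nearest multiple of $h=1/(160nTm^{3/2})$. Let $q_j$ be the resulting approximation of $s_j$, and let $r_j=s_j-q_j$. By (7), $\|r_j\|_K\le m^{3/2}hv$. The node broadcasts the rounded entries and its out-degree, and keeps $r_j$. The update becomes

$$
s_i\leftarrow\sum_jb_{ij}s_j+\Big(r_i-\sum_jb_{ij}r_j\Big).
$$

The perturbation in parentheses has zero sum, so (I1) stays exact. Its total norm is at most $2nm^{3/2}hv$. By Lemma 3, after $t$ further rounds this is multiplied by at most $2\cdot2^{-\lfloor t/T\rfloor}$. The perturbations of any time interval therefore contribute at most $8nTm^{3/2}hv=v/20$ in total.

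Step 3 of Appendix B allows for this: $0.75$ becomes $0.8$, and $0.91$ becomes $0.96$. By (20), $\sum_i\|s_i\|_K\le72m^2\Gamma v$ throughout mixing. Each rounded entry thus needs $O(\log(nTm\Gamma))$ bits.

**Estimates.** It suffices to ensure (17). Divide all inputs of a call by $v$. While $v>\epsilon$, each resulting sum $a$ is at most $a_{\max}=72m^2\Gamma+G_X/\epsilon$. In the $\ell$-th call, let $\delta'=\delta/(4m\ell^2)$ and choose $N$ for accuracy $\eta/4$. Clip every exponential variable to the interval

$$
\Big[\frac{\delta'}{Na_{\max}},\ \frac4\eta\ln\frac N{\delta'}\Big],
$$

and round it up to a power of $1+\eta/4$. Both operations commute with taking minima.

If $a\ge\eta/4$, then with probability at least $1-3\delta'$, no minimum is clipped and the bound of Lemma 1 holds. The relative error after rounding is then at most $\eta/2$.

If $a<\eta/4$, compare with the call that has a fictitious extra node holding $\eta/4-a$. The extra node can only increase the estimate. With the same probability, we thus have $0\le\hat a\le\eta$, and hence $|\hat a-a|\le\eta$.

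In both cases (17) holds after rescaling, and the total failure probability is at most $3\delta$. The rounded variables take $O(\eta^{-1}\ln(Na_{\max}/(\eta\delta')))$ possible values, which gives the stated number of bits. ∎
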